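# Communities from Worst-Case Seed Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known guarantees for expanding an arbitrary seed set require the seed to be large compared with the cutsize of its community. We determine what it costs to drop this requirement. Suppose that the community has volume at most $k$ and induces a subgraph of conductance at least $\gamma$, where $\gamma\le 1/3$. Let $x\ge\gamma$ bound the ratio of its cutsize to the volume of the seed in that subgraph. The cost is governed by an explicit exponent $\Lambda(\gamma,x)$, of order $x/\gamma$ for $x\le2$ and $(\log x)^2/\gamma$ for $x\ge 2$.

We construct graphs, of unbounded degree, in which one seed set lies in $\Omega(e^{\Lambda})$ nearly disjoint communities of this kind. This forces any candidate set to be large, and we give a deterministic local algorithm that meets the bound up to a constant factor. For fixed $\epsilon>0$ and $k$ at least a suitable polynomial in $(1+x)/\gamma$, we also show that finding any set of conductance below $\gamma/12$ can take $e^{(1-\epsilon)\Lambda-O(1)}$ queries. From a single badly placed seed vertex, it can take $k^{\Omega((\log k)/\gamma)}$ queries, provided $k$ exceeds a fixed power of $1/\gamma$.

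**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** seed sets, local clustering, lower bounds, graph conductance, network flow

## 1. INTRODUCTION

In this paper we study the following problem: given a few members of a well-connected community, chosen by an adversary, how much of the graph must be examined to find the rest? As in link analysis [10], we look first for a *candidate set* that contains most of the community, and then for a small cut inside it.

Andersen and Lang [3] adapted the random walk method of Spielman and Teng [15] to seed sets. They proved that it works for random seeds, and for arbitrary seeds that are large enough. Suppose the seed $S$ lies in a target $C$ of conductance $\phi(C)$, and let $\beta=\mathrm{Vol}(C)/\mathrm{Vol}(S)$. Their Lemma 5 and Theorem 1 give a cut of conductance $O(\sqrt{\beta\phi(C)\log 2\beta})$. Flow methods later improved this to $O(\beta\phi(C))$, first globally [4] and then locally [14], and $p$-norm diffusions interpolate between walks and flows [6]. All these bounds are empty once $\beta\phi(C)=|\partial(C)|/\mathrm{Vol}(S)$ reaches 1. If $C$ has internal conductance $\gamma$, they identify a cut better than those inside $C$ only when this ratio is $O(\gamma)$.

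For smaller seeds, the clustering guarantees we know need a further assumption. Some require a typical starting vertex [2, 15, 17]. Capacity releasing diffusion [16] allows any starting vertex, but assumes that every small subset of $C$ sends far more edges to the rest of $C$ than to the outside. Important separators [13], which can now be enumerated locally [1], need no such assumption, but their cost is exponential in the cutsize itself. The limitations proved in [5, 17] concern particular random walk methods.

Our lower bounds apply to every algorithm. They are stated in terms of a ratio $x$, which is essentially $\beta\phi(C)$ when the latter is small, and an explicit quantity $Q=e^{\Lambda(\gamma,x)}$. Theorem 1 shows that a seed set can lie in $\Omega(Q)$ nearly disjoint communities. Theorem 2 shows that, for polynomially large communities, almost $Q$ queries can be necessary even when there is essentially one good cut to find. Theorem 3 gives a local algorithm whose candidate set matches Theorem 1 up to an absolute constant.

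These results show how far the large-seed condition can be relaxed. Suppose $\gamma\le1/\ln k$ and the volume $k$ is at least a fixed power of $(1+x)/\gamma$. Then the threshold $x=O(\gamma)$ of the flow methods can be raised to $x=O(\gamma\log k)$ in polynomial time, and no further.

### 1.1 Discussion of worst-case seeds

A community of tiny conductance may still have many boundary edges, and all of them may lie near the seed. Picture a corridor leading from the seed to the bulk of the community. At each fork, one branch stays in the community and the other is paid for out of its cutsize. If the corridor has width 1, a cutsize of $c$ buys $2^c$ possible destinations.

An adversary can do better than forks. Take a node for each nonempty subset of $\{1,\dots,B\}$, and join each set to its subsets with one element fewer. Let corridor $j$ consist of the sets containing $j$. Weight the edges so that each corridor has total weight 1 between consecutive levels. Of the $n$ sets below a set of size $n$ in corridor $j$, only one omits $j$. The cutsize of the corridor is therefore $\sum_{n=2}^B 1/(n-1)\approx\ln B$, so a cutsize of $c$ buys about $e^c$ destinations.

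Internal conductance forces the corridor to widen geometrically, which makes later branching more expensive. The exponent $\Lambda$ is the value of the best way to spend the cutsize along it.

Our examples use large degrees, and we measure internal conductance in the induced subgraph, as in [14, 16, 17]. We make no claim about bounded-degree graphs. The bound on candidate sets is tight up to a constant. The upper and lower bounds on queries differ by a factor $Q^\epsilon\,\mathrm{poly}(k)$.

## 2. LOWER BOUNDS

In sections 2.1 and 2.2 we define the problem and the exponent. In sections 2.3 and 2.4 we round the optimal branching pattern to integers and give a way to certify conductance. Section 2.5 contains the construction, and section 2.6 turns it into a query bound.

### 2.1 Notation

Graphs are finite, simple and undirected, with no isolated vertices. We write $d(v)$ for degree, $\mathrm{Vol}(A)=\sum_{v\in A}d(v)$, and $\partial(A)$ for the set of edges leaving $A$. The conductance of $A$ is
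$$\phi(A)=\frac{|\partial(A)|}{\min(\mathrm{Vol}(A),\mathrm{Vol}(\bar A))}.$$
A subscript $C$ means that a quantity is computed in the induced subgraph $G[C]$, whose edge set is $E(C)$.

Throughout, $0<\gamma\le1/3$, $x\ge\gamma$, $s\ge1$ and $xs\le k$. A set $C$ is a **target** for the seed set $S$, with parameters $(\gamma,x,s,k)$, if

1. $|\partial_C(A)|\ge\gamma\min(\mathrm{Vol}_C(A),\mathrm{Vol}_C(C\setminus A))$ for every $A\subseteq C$,
2. $\mathrm{Vol}_C(S\cap C)\ge s$,
3. $|\partial(C)|\le xs$, and
4. $\mathrm{Vol}(C)\le k$.

The first condition says that $C$ has *internal conductance* at least $\gamma$. Seeds outside $C$ are allowed. A candidate set $R$ **covers** $C$ if $\mathrm{Vol}_C(R\cap C)>\frac12\mathrm{Vol}_C(C)$.

A *query* names any vertex and returns its whole adjacency list.

### 2.2 The exponent

Let $\rho=(1+\gamma)/(1-\gamma)$, so that $\rho\le2$ and $2\gamma\le\ln\rho\le3\gamma$. The following definitions make sense for all $x\ge0$. Let $y=y(x)\ge1$ be the solution of
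$$\gamma\sum_{i\ge0}\max(y-\rho^i,0)=x,$$
and put
$$r_i=\max(1,y/\rho^i),\qquad \Lambda=\sum_{i\ge0}\ln r_i,\qquad Q=e^\Lambda .$$
We write $\Lambda(x)$ when $\gamma$ is fixed. Both $y$ and $\Lambda$ are continuous and increasing in $x$. The term $i=0$ gives $\gamma y\le x+\gamma$, so $\gamma y\le2x$ when $x\ge\gamma$.

The following variational property is used in both the lower and the upper bound.

**Lemma 1.** *Let $\delta_0,\delta_1,\dots$ be nonnegative, with finitely many nonzero, and let $X=\gamma\sum_i\rho^i(e^{\delta_i}-1)$. For every $x\ge0$,*
$$\sum_i\delta_i\le\Lambda(x)+\frac{X-x}{\gamma\, y(x)}.$$

*Proof.* On $\delta\ge0$, the concave function $\delta-(\rho^i/y)(e^\delta-1)$ is largest at $\delta=\ln r_i$. Sum over $i$, and use $\gamma\sum_i\rho^i(r_i-1)=x$. □

**Lemma 2.** *Uniformly in $\gamma$, we have $\Lambda=\Theta(x/\gamma)$ for $x\le2$ and $\Lambda=\Theta((\ln x)^2/\gamma)$ for $x\ge2$. Moreover, $\Lambda\le x/\gamma$ for all $x$, and*
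$$\Lambda\sim\frac x\gamma\quad(x\to0),\qquad\Lambda\sim\frac{(\ln x)^2}{2\ln\rho}\quad(x\to\infty).$$

*Proof.* The inequalities $1-1/r\le\ln r\le r-1$ give $x/(\gamma y)\le\Lambda\le x/\gamma$. Let $\tau=y\ln y-y+1$. Comparing the sums that define $x$ and $\Lambda$ with integrals gives
$$\frac\tau3\le x\le\frac\tau2+\frac{y-1}3,\qquad 0\le\Lambda-\frac{(\ln y)^2}{2\ln\rho}\le\ln y .$$
Thus $y$ is bounded for $x\le2$ and tends to 1 as $x\to0$. Also $\ln y=\Theta(\ln x)$ for $x\ge2$, and $\ln y\sim\ln x$ as $x\to\infty$. The claims follow. □

### 2.3 Branching plans

We would like the number of destinations to grow by the factor $r_i$ at distance $i$ from the seed. These factors need not be integers, and many may be close to 1, so they cannot be rounded one at a time.

A *stage* is a sequence of integers $n_0\ge n_1\ge\dots\ge n_t=1$ with $t\ge1$. Its *size* is $n_0$, and its *ratios* are $n_0/n_1,\dots,n_{t-1}/n_t$. A *plan* is a nonempty sequence of stages. We list all its ratios in order as $\sigma_0,\dots,\sigma_{L-1}$. Their product $B$ is the product of the stage sizes. Large stages lose little in rounding, while small stages keep the graph small.

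**Lemma 3.** *For each integer $q\ge2$ there is a plan such that*

1. *every stage with more than one ratio has size at most $q^2$,*
2. *$\gamma\sum_{i<L}\rho^i(\sigma_i-1)\le x-\gamma$,*
3. *$\sigma_0\le2y$ and $\rho^{L-1}\le y$, and*
4. *$B\ge e^{-6}Q^{1-6/\ln q}$.*

*Proof.* Let $m=1+\Lambda/\ln q$. The last condition says that $\ln B\ge\Lambda-6m$. If $x\le5m\gamma$, then $\Lambda\le5m$ and the single stage $(1,1)$ suffices.

Otherwise, by continuity, there is an $x'\in(0,x)$ with
$$x'+5m\gamma y'=x,\qquad\text{where } y'=y(x').$$
Apply Lemma 1 at $x'$, with $\delta_i=\ln r_i$. It gives $\Lambda(x')\ge\Lambda-5m$.

Let $r'_0>\dots>r'_{L-1}$ be those numbers $y'/\rho^i$ that exceed 1. Split this list into consecutive blocks, ending a block as soon as its product reaches $q$. There are at most $m$ blocks. Since the list is decreasing, a block with several terms has product less than $q^2$.

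Consider a block $r'_p,\dots,r'_{p+t-1}$. For $0\le i\le t$, let
$$\pi_i=r'_{p+i}\cdots r'_{p+t-1},\qquad n_i=\lfloor\pi_i\rfloor,\qquad\epsilon_i=\ln(\pi_i/n_i),$$
where $\pi_t=1$. The $n_i$ form a stage, and $0\le\epsilon_i\le\min(1/n_i,\ln2)$. The ratios of this stage are $\sigma_{p+i}=r'_{p+i}e^{\Delta_i}$, where $\Delta_i=\epsilon_{i+1}-\epsilon_i$.

We have $\sum_i\Delta_i=-\epsilon_0\le0$. To bound $\sum_i\Delta_i^2$, group the indices $i$ by the value $n=n_{i+1}$. The first index of a group has $|\Delta_i|\le1/n$. The others have $n_i=n$, so their $\Delta_i$ are negative and telescope to a sum of at least $-1/n$. Hence $\sum_i\Delta_i^2\le\sum_n2/n^2<4$. Since $e^\Delta-1\le\Delta+\Delta^2$ for $|\Delta|\le1$,
$$\sum_{i<t}\rho^{p+i}(\sigma_{p+i}-r'_{p+i})=y'\sum_{i<t}(e^{\Delta_i}-1)\le4y'.$$

Summing over blocks bounds the left side of condition 2 by $x'+4m\gamma y'\le x-\gamma$. Condition 3 follows from $\sigma_0\le2r_0'$ and $\rho^{L-1}<y'\le y$. Rounding loses a factor of at most 2 in the product of each block, so $\ln B\ge\Lambda(x')-m\ge\Lambda-6m$. □

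### 2.4 Funnels

Let $V_0,\dots,V_L$ be disjoint vertex sets in a graph, and let $U=V_0\cup\dots\cup V_{L-1}$. We call these layers a *funnel* if the following hold.

- The edges meeting $U$ consist of a regular graph on $V_0$ and, for each $i<L$, a biregular graph with $e_i$ edges between $V_i$ and $V_{i+1}$.
- $e_0\ge\gamma\mathrm{Vol}(V_0)$, and $e_{i+1}\ge\rho e_i$ for $i<L-1$.

**Lemma 4.** *Suppose each vertex in the last layer of a funnel has $W$ neighbors in $U$. For a vertex set $A$, let $\mathrm{cut}_U(A)$ count the edges of $\partial(A)$ that meet $U$. Then*
$$\gamma\,\mathrm{Vol}(A\cap U)\le\mathrm{cut}_U(A)+W|A\cap V_L|.$$

*Proof.* For $i<L$, let $v_i=\mathrm{Vol}(V_0\cup\dots\cup V_i)$. Then $\gamma v_i\le e_i$ by induction, because
$$\gamma v_{i+1}=\gamma(v_i+e_i+e_{i+1})\le(1+\gamma)e_i+\gamma e_{i+1}\le e_{i+1}.$$
Send $\gamma v_i/e_i\le1$ units of flow along every edge from $V_i$ to $V_{i+1}$. By regularity, each $v\in U$ has net outflow $\gamma d(v)$. Each vertex of $V_L$ absorbs at most $W$. The net flow out of $A$ is at most $\mathrm{cut}_U(A)$, which gives the bound. □

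### 2.5 Many communities from one seed set

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Given $0<\gamma\le1/3$, $x\ge\gamma$ and an integer $q\ge2$, there are numbers $s\ge1$ and*
$$k_0\le\big((q^2)!\,(1+x)/\gamma\big)^\kappa$$
*such that for every $k\ge k_0$, some graph has a seed set $S$ and targets $C_1,\dots,C_B$, with parameters $(\gamma,x,s,k)$, for which*

1. *$B\ge e^{-6}Q^{1-6/\ln q}$,*
2. *$|\partial(S)|\le4\gamma ys$ and $xs\le\gamma\sqrt k/10$,*
3. *every $C_j$ contains $S$ and has volume at least $k/2$, and*
4. *there are disjoint sets $K_j\subseteq C_j\setminus S$ with $\mathrm{Vol}(C_j\setminus K_j)\le\sqrt k$.*

*Proof.* Take the plan from Lemma 3, with stage sizes $b_1,b_2,\dots$. Identify the $B$ indices with the product $\mathcal B=[b_1]\times[b_2]\times\cdots$, where $[b]=\{1,\dots,b\}$.

**Nodes and links.** We form layers $0,\dots,L$ of *nodes*, each node being a subset of $\mathcal B$. An entry $n$ of stage $p$ gives the layer of all sets
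$$\{j_1\}\times\dots\times\{j_{p-1}\}\times Y\times[b_{p+1}]\times\cdots,\qquad Y\subseteq[b_p],\ |Y|=n.$$
The last entry of a stage and the first entry of the next give the same family, and count as one layer. Otherwise, nodes in different layers are regarded as distinct. Layer 0 has the single node $\mathcal B$, and layer $L$ consists of the singletons. We *link* each node to its subsets in the next layer, which we call its children.

Suppose layers $i$ and $i+1$ come from entries $n\ge n'$ of a stage of size $b$. Each parent has $\binom n{n'}$ children, and each child has $\binom{b-n'}{n-n'}$ parents. Fix $j\in\mathcal B$. If a child contains $j$, so do all its parents. If a parent contains $j$, so does exactly a fraction $n'/n=1/\sigma_i$ of its children. The number of links with $j$ at both ends is
$$P_i=\binom{b-1}{n-1}\binom{n-1}{n'-1}.$$
This number divides $(b-1)!$, and it equals 1 if the stage has only one ratio. So $P_i$ divides $M=(q^2)!$.

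**Widths.** Let $s_0=\lceil Mx/\gamma^3\rceil$. Let $w_0$ be the least multiple of $M$ that is at least $\gamma s_0$, and let $w_{i+1}$ be the least multiple of $M$ that is at least $\rho w_i$. Since $\sum_{i\ge0}\rho^{-i}\le1/\gamma$,
$$w_i\le\rho^i(\gamma s_0+M/\gamma)\le(1+\gamma/x)\,\gamma s_0\rho^i.\tag{1}$$
In particular, $w_0\le2\gamma s_0<s_0$. The largest width is $W=w_{L-1}\le2\gamma s_0y\le4xs_0$.

**The graph.** Replace each node by a group of $N=2(s_0+W)$ vertices. Replace each link between layers $i$ and $i+1$ by a $(w_i/P_i)$-regular bipartite graph between the two groups. Let $S$ be the group in layer 0, and put any $(s_0-w_0)$-regular graph on it. Enlarge the group of the last-layer node $\{j\}$ with new vertices to a set $K_j$ of size $N'=\lfloor\sqrt k\rfloor$, and make $K_j$ a clique.

Let $C_j$ be the union of $K_j$ and the groups of all nodes containing $j$. Put $s=Ns_0$, so that $\mathrm{Vol}_{C_j}(S)=s$.

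**Cutsizes.** Between layers $i$ and $i+1$ there are $Nw_i$ edges inside $C_j$, and $Nw_i(\sigma_i-1)$ edges leaving it. By (1) and Lemma 3,
$$|\partial(C_j)|\le s(1+\gamma/x)(x-\gamma)\le xs,\qquad|\partial(S)|=Nw_0\sigma_0\le4\gamma ys.$$

**Volumes.** Let $D$ be the volume of $C_j$ without the clique edges. It depends on neither $j$ nor $k$, and
$$\max(s,NW)\le D\le s+2NW/\gamma+xs.$$
Set $k_0=(10D(1+x)/\gamma)^2$. This is bounded by a fixed polynomial in $M$, $1+x$ and $1/\gamma$. For $k\ge k_0$ we have $xs\le\gamma\sqrt k/10$ and $N'\ge9D/\gamma\ge27D$. In particular $N'\ge N$, as the construction requires. Also $\mathrm{Vol}(C_j)=N'(N'-1)+D$ lies between $k/2$ and $k$, and $\mathrm{Vol}(C_j\setminus K_j)\le D\le\sqrt k$.

**Internal conductance.** The groups in $C_j$ form a funnel in $G[C_j]$, with $e_i=Nw_i$. Given a cut of $C_j$, let $A$ be a side with $a=|A\cap K_j|\le N'/2$. Lemma 4, applied in $G[C_j]$, gives
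$$\gamma\,\mathrm{Vol}_{C_j}(A)\le\mathrm{cut}_U(A)+Wa+\gamma a(N'+W)\le\mathrm{cut}_U(A)+aN'/2,$$
where we used $\gamma\le1/3$ and $N'\ge12W$. The clique contributes $a(N'-a)\ge aN'/2$ cut edges that are not counted in $\mathrm{cut}_U(A)$. So the right side is at most $|\partial_{C_j}(A)|$. □

The resulting bound on candidate sets holds even for algorithms that see the whole graph.

**Corollary 1.** *Take $q\ge\max(Q,2)$ in Theorem 1. If a random set $R$ covers each target with probability at least $1/2$, then $\mathbb E\,\mathrm{Vol}(R\setminus S)=\Omega(Qk)$.*

*Proof.* Here $B\ge e^{-12}Q$. If $R$ covers $C_j$, then
$$\mathrm{Vol}(R\cap K_j)\ge\tfrac12(k/2-xs)-\sqrt k\ge k/8.$$
The $K_j$ are disjoint, so the expectation is at least $Bk/16$. □

Making the seed more cohesive does not change the order of the exponent. If $x\ge2\gamma$, take the plan for $x/\rho$ and put the stage $(1,1)$ in front of it. Condition 2 of Lemma 3 still holds, and the bound on $W$ at most doubles. In the resulting graph, every neighbor of $S$ lies in every $C_j$. Thus $\mathrm{Vol}(S)=s$, and $x$ bounds the very ratio $|\partial(C_j)|/\mathrm{Vol}(S)$ used in [3]. The exponent becomes $\Lambda(x/\rho)$, which is $\Theta(\Lambda(x))$ by Lemma 2.

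### 2.6 Hiding a single community

In Theorem 1 the seed is ambiguous, and any one of its communities is easy to find. We now spoil all of them except one.

**Theorem 2.** *For the parameters of Theorem 1, there are graphs $G_1,\dots,G_B$ with a common vertex set and a common seed set $S$, such that $G_j$ has a target $C_j\supseteq S$ with $\phi(C_j)\le\gamma/\sqrt k$. Suppose a randomized algorithm makes at most $T$ queries and, on each $G_j$, outputs a set of conductance less than $\gamma/12$ with probability at least $1/2$. Then $T\ge B/2-1$.*

*Proof.* Add to the graph of Theorem 1 a clique $Z$ of any size at least $4BN'$. Choose disjoint sets $Z_1,\dots,Z_B\subseteq Z$ of size $N'$. To form $G_j$, join $K_i$ completely to $Z_i$ for every $i\ne j$. No new edge meets $C_j$, so it remains a target, and $\phi(C_j)\le2xs/k\le\gamma/\sqrt k$.

Consider a cut of $G_j$ with conductance less than $\gamma/12$. Let $A$ be a side with $z=|A\cap Z|\le|Z|/2$. Then $|\partial(A)|<\gamma\mathrm{Vol}(A)/12$. We claim that
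$$\mathrm{Vol}(A\cap K_j)>\tfrac12\mathrm{Vol}(A).\tag{2}$$

The full layers of groups form a funnel in $G_j$, with $e_i=Nw_i\sigma_0\cdots\sigma_i$. The condition on $e_0$ holds because $\mathrm{Vol}(S)=N(s_0+w_0(\sigma_0-1))$. Every vertex of the last layer has degree at least $N'\ge4W/\gamma$, so Lemma 4 gives
$$\mathrm{Vol}(A\cap U)\le|\partial(A)|/\gamma+\mathrm{Vol}(A)/4.$$

For $i\ne j$, let $a_i=|A\cap K_i|$ and $z_i=|A\cap Z_i|$. At least $a_i(N'-z_i)\ge N'(a_i-z_i)$ edges between $K_i$ and $Z_i$ are cut. Let $c_1$ be the total number of cut edges of this kind. Let $c_2\ge z|Z|/2$ be the number of cut edges inside $Z$. Degrees in $K_i$ are at most $3N'$, so the part of $A$ outside $U\cup K_j$ has volume at most
$$3N'\sum_{i\ne j}a_i+z(|Z|+N')\le3c_1+z(|Z|+4N')\le3c_1+4c_2\le4|\partial(A)|.$$
Altogether,
$$\mathrm{Vol}(A\setminus K_j)\le3|\partial(A)|/\gamma+\mathrm{Vol}(A)/4<\mathrm{Vol}(A)/2,$$
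which proves (2).

Let $\nu_i$ be the volume of $A\cap K_i$ in the graph of Theorem 1. Passing to $G_j$ preserves the degrees in $K_j$ and lowers no degree. So (2) implies $\nu_j>\nu_i$ for all $i\ne j$. The choice of the side $A$ did not depend on $j$. Hence any given cut is a correct answer for at most one $G_j$.

Let $G_*$ be the graph in which every $K_i$ is joined to $Z_i$. It differs from $G_j$ only in the adjacency lists of $K_j\cup Z_j$. Fix the random choices of the algorithm, and run it on $G_*$ for at most $T$ queries. It touches at most $T$ of the disjoint sets $K_j\cup Z_j$. For all other $j$, its run on $G_j$ is the same, and the common output is correct for at most one of them. Averaging over the random choices gives $(T+1)/B\ge1/2$. □

Taking $q=\lceil e^{6/\epsilon}\rceil$ gives $T\ge\frac12e^{-6}Q^{1-\epsilon}-1$. For fixed $\epsilon$, this holds as soon as $k$ exceeds a polynomial in $(1+x)/\gamma$.

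## 3. A MATCHING FLOW METHOD

We now show that no construction can force a larger exponent. In section 3.1 we describe a process that assigns labels to the vertices near the seed. In section 3.2 we bound the variation of these labels inside every set at once. In section 3.3 we deduce that every target is covered.

### 3.1 Releasing capacity geometrically

The process is a form of push-relabel [8], and is closest to the inner step of capacity releasing diffusion [16]. There, the capacity of an edge grows linearly with the label of the sender, up to a cap. Here it grows geometrically. This choice and Lemma 6 were suggested by the weak inverse mean curvature flow of Huisken and Ilmanen [9], in which the boundary of a region grows exponentially. We use no result from that work.

The parameters are a number $0<\eta\le1$ and an integer $h\ge1$. Each vertex has a label $\ell(v)$, initially $h$ on $S$ and 0 elsewhere. Write
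$$f(v)=(1+\eta)^{\ell(v)},\qquad F=(1+\eta)^h.$$
We maintain a flow $J(v,w)=-J(w,v)$ on the edges. Initially each edge of $\partial(S)$ carries $F$ units out of $S$, and the other edges carry nothing. The *mass* at $v$ is $m(v)=\sum_wJ(w,v)$.

A vertex is *active* if $\ell(v)<h$ and $m(v)>\eta d(v)$. While some vertex $v$ is active, do the following.

- **Push.** If $v$ has a neighbor $w$ with $\ell(w)<\ell(v)$ and $J(v,w)<f(v)$, increase $J(v,w)$ by $\min\big(m(v)-\eta d(v),\ f(v)-J(v,w)\big)$.
- **Relabel.** If there is no such neighbor, increase $\ell(v)$ by 1.

The output is $R=\{v:\ell(v)>0\}$. We prove termination in section 4.

**Lemma 5.** *At all times,*

1. *$J(v,w)\le f(v)$ for all adjacent $v,w$,*
2. *$J(v,w)\ge f(v)/(1+\eta)$ for all adjacent $v,w$ with $\ell(v)\ge\ell(w)+2$, and*
3. *$\mathrm{Vol}(R\setminus S)\le F|\partial(S)|/\eta$.*

*Proof.* The first two properties hold initially, and both operations preserve the first. For the second, $J(v,w)$ cannot decrease while $\ell(v)>\ell(w)$. When $v$ is relabeled, every edge from $v$ to a lower label already carries the old value of $f(v)$.

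No push enters or leaves $S$. So the masses outside $S$, which are nonnegative, always sum to $F|\partial(S)|$. A vertex of $R\setminus S$ has been active, and has kept mass at least $\eta d(v)$ ever since. This gives the third property. □

### 3.2 Labels inside a set

When the process stops, let $u(v)=\ln(F/f(v))$. This is a measure of distance from the seed: it is 0 on $S$ and $\ln F$ outside $R$. Define
$$\mathcal E(C)=\sum_{\{v,w\}\in E(C)}\left(e^{|u(v)-u(w)|}-1\right).$$
The coefficient of $|\partial(C)|$ in the next lemma is exactly 1, which is what makes the final exponent sharp.

**Lemma 6.** *For every vertex set $C$, we have $\mathcal E(C)\le|\partial(C)|+3\eta\,\mathrm{Vol}(C)$.*

*Proof.* Let $\chi(v)=1/f(v)-1/F$. This lies in $[0,1]$ and vanishes at label $h$. No vertex is active, so
$$\sum_{v\in C}\chi(v)m(v)\le\eta\mathrm{Vol}(C).$$
Expand the left side over edges. An edge from $v\in C$ to $w\notin C$ contributes $-\chi(v)J(v,w)\ge-1$. For an edge $e=\{v,w\}$ inside $C$ with $f(v)\ge f(w)$, write $r_e=f(v)/f(w)$. Its contribution is
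$$t_e=J(v,w)\big(\chi(w)-\chi(v)\big)=\frac{J(v,w)}{f(v)}(r_e-1).$$
Therefore $\sum_{e\in E(C)}t_e\le|\partial(C)|+\eta\mathrm{Vol}(C)$.

If the two labels are equal or differ by at least 2, Lemma 5 gives $r_e-1\le(1+\eta)t_e$. If they differ by 1, then $r_e-1=\eta$, and $J(v,w)\ge-f(w)$ gives $(1+\eta)t_e\ge-\eta$. In every case $r_e-1\le(1+\eta)t_e+2\eta$. Summing,
$$\mathcal E(C)\le(1+\eta)\big(|\partial(C)|+\eta\mathrm{Vol}(C)\big)+2\eta|E(C)|.$$
The lemma follows from $|\partial(C)|+2|E(C)|=\mathrm{Vol}(C)$ and $\eta\le1$. □

Next we show that funnels are extremal: for a given value of $\mathcal E(C)$, no target can hold its bulk further from the seed than the ideal funnel does. Like the argument of Lovász and Simonovits [12], the proof sorts edges instead of vertices.

**Lemma 7.** *Let $C$ be a target, let $A_t=\{v\in C:u(v)\le t\}$, and let $\mu$ be the least $t$ for which $A_t$ covers $C$. There are nonnegative numbers $\delta_i$, with finitely many nonzero, such that*
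$$\mu\le\sum_{i\ge0}\delta_i\qquad\text{and}\qquad\gamma s\sum_{i\ge0}\rho^i(e^{\delta_i}-1)\le\mathcal E(C).$$

*Proof.* We may assume $\mu>0$. Replace $u$ by $\min(u,\mu)$, which does not increase $\mathcal E(C)$.

Each of the $n$ edges of $G[C]$ has a lower and an upper endpoint value. Sort the lower values as $a_1\le\dots\le a_n$, and separately sort the upper values as $b_1\le\dots\le b_n$. Then $a_j\le b_j$. For real $z\in(0,n]$, let $a(z)=a_{\lceil z\rceil}$ and $b(z)=b_{\lceil z\rceil}$. For $z>n$, let $a(z)=b(z)=\mu$. The sequences $e^{b_j}$ and $e^{-a_j}$ are oppositely ordered, so the rearrangement inequality gives
$$\int_0^\infty\big(e^{b(z)-a(z)}-1\big)\,dz=\sum_{j}\big(e^{b_j-a_j}-1\big)\le\mathcal E(C).\tag{3}$$

Fix $0\le t<\mu$. Let $n_a$ and $n_b$ count the lower and upper values that are at most $t$. Then $\mathrm{Vol}_C(A_t)=n_a+n_b$ and $|\partial_C(A_t)|=n_a-n_b$. The set $A_t$ has at most half the volume of $G[C]$, so $n_a-n_b\ge\gamma(n_a+n_b)$. It follows that
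$$n_a\ge\rho\,n_b\qquad\text{and}\qquad n_a\ge z_0:=(1+\gamma)s/2,$$
where the second bound uses $S\cap C\subseteq A_t$.

Taking $t=0$ shows that $a(z)=0$ for $z\le z_0$. Taking $t=b(z)$ shows that $a(\rho z)\le b(z)$ whenever $b(z)<\mu$. The same inequality is trivial when $b(z)=\mu$.

For $i\ge0$, the interval $(z_0\rho^{i-1},z_0\rho^i]$ has length $\gamma s\rho^i$. Let $\bar a_i$ and $\bar b_i$ be the averages of $a$ and $b$ over it, and set $\delta_i=\bar b_i-\bar a_i$. We have $\bar a_0=0$ and $\bar a_{i+1}\le\bar b_i$, and $\bar a_i=\bar b_i=\mu$ for large $i$. Hence $\sum_i\delta_i\ge\mu$. Applying Jensen's inequality on each interval in (3) gives the other claim. □

### 3.3 Communities from an arbitrary seed set

**Theorem 3.** *Let $0<\gamma\le1/3$, $x\ge\gamma$, $s\ge1$ and $xs\le k$. Given any graph and any seed set $S$, run the process with $\eta=\gamma ys/(3k)$ and with the least $h$ for which $F\ge e^2Q$. Then*
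$$\mathrm{Vol}(R\setminus S)\le37\,Qk\,\frac{|\partial(S)|}{\gamma ys}.$$
*Every target $C$ with parameters $(\gamma,x,s,k)$ has a subset $C'$, with $S\cap C\subseteq C'\subseteq R$, such that*

1. *$C'$ covers $C$,*
2. *$|\partial(C')|\le4xs$, and*
3. *$\mathrm{Vol}(C\setminus C')\le4xs/\gamma$.*

*Proof.* Since $\gamma ys\le2xs\le2k$, we have $\eta\le2/3$ and $F\le\frac53e^2Q$. The volume bound follows from Lemma 5, because $5e^2<37$.

Let $C$ be a target. Lemma 6 gives $\mathcal E(C)\le(x+\gamma y)s\le3xs$. The numbers from Lemma 7 therefore have $X\le x+\gamma y$ in Lemma 1, and so
$$\mu\le\Lambda+1.$$
For $\Lambda+1\le t<\Lambda+2$, the set $A_t$ covers $C$. It lies in $R$ because $t<\ln F$. Moreover,
$$\int_{\Lambda+1}^{\Lambda+2}|\partial_C(A_t)|\,dt\le\sum_{\{v,w\}\in E(C)}|u(v)-u(w)|\le\mathcal E(C)\le3xs.$$
Choose $t$ in this range with $|\partial_C(A_t)|\le3xs$, and let $C'=A_t$. Internal conductance gives $\mathrm{Vol}_C(C\setminus C')\le3xs/\gamma$. The edges of $\partial(C)$ add at most $xs$ to each of these two bounds. □

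On the graphs of Theorem 1, the volume bound is at most $148\,Qk$, while Corollary 1 requires $\Omega(Qk)$. So for every $\gamma$ and $x$, the bound of Theorem 3 is optimal up to an absolute constant, for suitable $s$ and all large $k$. The linear dependence on $|\partial(S)|$ is also necessary, as we see by taking disjoint copies of that graph and the union of their seed sets.

Lemma 6 can also be used without internal conductance. Suppose $v$ is joined to $S$ by $\lambda$ edge-disjoint paths inside some set of cutsize at most $c$ and volume at most $k$. With $\eta=\lambda/(3k)$, the lemma gives $\lambda u(v)\le c+\lambda$. Taking the least $F\ge e^{c/\lambda+2}$, we find all such vertices while adding volume $O(e^{c/\lambda}k|\partial(S)|/\lambda)$ to the seed. Unlike the $4^c$ bound for important separators [13], this is exponential only in the ratio $c/\lambda$.

## 4. IMPLEMENTATION

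We store only the nonzero labels and flows. An active vertex with label 0 can be relabeled without looking at its neighbors. The process therefore reads only the adjacency lists of $R$ and the degrees of their neighbors, which takes $O(\mathrm{Vol}(R))$ queries.

**Lemma 8.** *The process stops after $O(\mathrm{Vol}(S)+h^2\,\mathrm{Vol}(R\setminus S))$ arithmetic and dictionary operations.*

*Proof.* Once a push from $v$ to $w$ is not allowed, it stays so until $v$ is relabeled. Indeed, labels never fall, and $J(v,w)$ can fall only when $\ell(w)>\ell(v)$. So each adjacency list is scanned once per label. The scans, the relabels, and the pushes that reach capacity take $O(h\mathrm{Vol}(R\setminus S))$ operations in all.

Now consider the sum of the labels of the active vertices, which starts at 0. A relabel raises it by at most 1, and a push that reaches capacity raises it by at most $h$. Any other push makes its sender inactive, and lowers the sum by at least 1. This bounds the number of remaining pushes. □

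In Theorem 3 we have $h=O((\Lambda+1)k/\gamma)$ and $\Lambda\le k/\gamma$. The running time is thus $Q\cdot\mathrm{poly}(k,\mathrm{Vol}(S),1/\gamma)$, whatever the size of the graph.

To extract a cut, we use the fact that a nonempty subset $A\subseteq R$ minimizing $|\partial(A)|/\mathrm{Vol}(A)$ can be found by parametric flow in time polynomial in $\mathrm{Vol}(R)$ [7, 11]. This needs no further queries. For every target $C$, the minimum is at most $16xs/\mathrm{Vol}(C)$. That bound is trivial if $xs>\mathrm{Vol}(C)/2$, and otherwise it follows from $\mathrm{Vol}(C')\ge\mathrm{Vol}(C)/4$. When $\mathrm{Vol}(R)\le\frac12\mathrm{Vol}(G)$, it is a bound on conductance. In particular, when $Z$ is large, we solve the problem of Theorem 2 with $O(Qk)$ queries.

### 4.1 Choosing parameters

We finish by determining which parameters allow polynomial time. Fix $q=\lceil e^{12}\rceil$ in Theorem 1, so that $B\ge e^{-6}\sqrt Q$. Since $(1+x)/\gamma\ge3$, there is an absolute constant $\kappa'\ge1$ with $k_0\le((1+x)/\gamma)^{\kappa'}$.

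**Corollary 2.** *Let $(\gamma,x,k)$ range over a family with $k\ge((1+x)/\gamma)^{\kappa'}$. One can cover all targets in time polynomial in $k$, for every admissible $s$ and every seed set of volume at most $k$, if and only if $\Lambda=O(\log k)$. If $\gamma\le1/\ln k$ throughout the family, this condition is equivalent to $x=O(\gamma\log k)$.*

*Proof.* Sufficiency follows from Theorem 3 and Lemma 8. For necessity, a set covering all the targets of Theorem 1 meets every $K_j$, so it has at least $e^{-6}\sqrt Q$ vertices.

For the last statement, $\Lambda\le x/\gamma$ gives one direction. Conversely, suppose $\Lambda=O(\log k)$ and $\gamma\le1/\ln k$. Then Lemma 2 forces $x=O(1)$, and in that range $\Lambda=\Theta(x/\gamma)$. □

At the other extreme is a seed with only one vertex.

**Corollary 3.** *Let $\gamma\le1/3$, and let $k\ge\gamma^{-4\kappa'}$ be large. Suppose we are given an arbitrary vertex of a connected community with at least two vertices, volume at most $k$, and internal conductance at least $\gamma$. In the worst case, the candidate set needed to cover the community has volume*
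$$k^{\Theta((\log k)/\gamma)}.$$
*Finding any set of conductance less than $\gamma/12$, with probability at least $1/2$, can require $k^{\Omega((\log k)/\gamma)}$ queries. This holds even when the community has conductance at most $\gamma/\sqrt k$.*

*Proof.* For the upper bound, use Theorem 3 with $s=1$ and $x=k$, together with Lemma 2.

For the lower bounds, let $x=k^{1/(2\kappa')}$. Then $x\ge2$ and $((1+x)/\gamma)^{\kappa'}\le k$, so Theorems 1 and 2 apply. By Lemma 2, $\ln B=\Omega((\log k)^2/\gamma)$. Any fixed vertex of $S$ lies in every $C_j$, and we give this vertex to the algorithm. The proof of Corollary 1 then bounds the volume of the candidate set, and Theorem 2 bounds the number of queries. □

Even for constant $\gamma$, these bounds are not polynomial in $k$. So if the starting vertex is to be arbitrary, the smoothness assumption of [16] cannot simply be removed, for that algorithm or any other.

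## 5. REFERENCES

[1] Aditya Anand, Euiwoong Lee, Yaowei Long, and Thatchaphol Saranurak. Local important separators with applications to unbreakable decomposition and multicut. arXiv:2610.39030, 2026.

[2] Reid Andersen, Fan Chung, and Kevin Lang. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

[3] Reid Andersen and Kevin J. Lang. Communities from seed sets. In *WWW*, 2006.

[4] Reid Andersen and Kevin J. Lang. An algorithm for improving graph partitions. In *SODA*, 2008.

[5] Siu On Chan, Tsz Chiu Kwok, and Lap Chi Lau. Random walks and evolving sets: faster convergences and limitations. In *SODA*, 2017.

[6] Kimon Fountoulakis, Di Wang, and Shenghao Yang. $p$-Norm flow diffusion for local graph clustering. In *ICML*, 2020.

[7] Giorgio Gallo, Michael D. Grigoriadis, and Robert E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18(1):30–55, 1989.

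[8] Andrew V. Goldberg and Robert E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35(4):921–940, 1988.

[9] Gerhard Huisken and Tom Ilmanen. The inverse mean curvature flow and the Riemannian Penrose inequality. *Journal of Differential Geometry*, 59(3):353–437, 2001.

[10] Jon M. Kleinberg. Authoritative sources in a hyperlinked environment. *Journal of the ACM*, 46(5):604–632, 1999.

[11] Kevin Lang and Satish Rao. A flow-based method for improving the expansion or conductance of graph cuts. In *IPCO*, 2004.

[12] László Lovász and Miklós Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In *FOCS*, 1990.

[13] Dániel Marx. Important separators and parameterized algorithms. In *WG*, 2011.

[14] Lorenzo Orecchia and Zeyuan Allen Zhu. Flow-based algorithms for local graph clustering. In *SODA*, 2014.

[15] Daniel A. Spielman and Shang-Hua Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In *STOC*, 2004.

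[16] Di Wang, Kimon Fountoulakis, Monika Henzinger, Michael W. Mahoney, and Satish Rao. Capacity releasing diffusion for speed and locality. In *ICML*, 2017.

[17] Zeyuan Allen Zhu, Silvio Lattanzi, and Vahab Mirrokni. Local graph clustering beyond Cheeger's inequality. arXiv:1304.8132, 2013.
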